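# Group-Sparse Model Selection: Almost-Linear Dependence on Both Budgets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the exact projection of a signal in $\mathbb R^N$ onto the vectors that have at most $K$ nonzero entries, all covered by at most $G$ out of $M$ overlapping groups. For acyclic group structures, Baldassarre, Bhan, Cevher, Kyrillidis and Satpathi solved this problem in time $O(M^2GK^2)$. General techniques for trees reduce this cost, but remain polynomially superlinear in either $M$ or $K$. We give a deterministic algorithm with running time $O(N+MGK^{1+o(1)})$. It accepts arbitrary real signals and returns the entire Pareto frontier. The algorithm avoids the max-plus convolution of large tables by attaching to each table entry a list of possible partners, and by showing that these lists shrink quickly along the recursion. The result extends to group structures of bounded treewidth, to integer group costs and to any fixed number of budgets. As a by-product, the knapsack problem with $n$ items, capacity $W$ and a conflict tree can be solved in time $nW^{1+o(1)}$, compared with the earlier $O(n^{1.585}W)$.

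## I. Introduction

The large coefficients of a signal often occur in known groups, such as the genes of a pathway or neighboring nodes of a wavelet tree. Model-based compressive sensing uses this knowledge to reduce the number of measurements [2]. Its iterative recovery algorithms project the current estimate onto the model at every step. The same projection identifies the active groups, and so provides an interpretation of the signal.

In this paper, we consider the model with two budgets introduced in [1]. Given a signal $\mathbf x\in\mathbb R^N$ and a collection $\mathfrak G$ of $M$ groups of indices, we want
$$
\hat{\mathbf x}\in\operatorname*{argmin}_{\mathbf z\in\mathbb R^N}\Big\{\|\mathbf x-\mathbf z\|_2^2:\ \|\mathbf z\|_0\le K,\ \operatorname{supp}(\mathbf z)\subseteq\bigcup_{\mathcal G\in\mathcal S}\mathcal G,\ \mathcal S\subseteq\mathfrak G,\ |\mathcal S|\le G\Big\}.
$$
If the groups form a chain, one sweep updates a table with about $GK$ entries $O(M)$ times. If they form a tree, the tables of different branches must be combined, and this is the expensive step. We show that trees cost almost no more than this single sweep.

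**Previous work.** Baldassarre et al. [1] showed that the problem is NP-hard in general. Their main result is a dynamic program for acyclic group structures, with time $O(M^2GK^2)$ and space $O(M^2GK)$ [1, Theorems 1 and 2, Appendix A]. Later work enlarged the tractable class. Bah, Kurtz and Schaudt [3] obtained polynomial time when the incidence graph has bounded treewidth. Capelli, Del Pia and Di Gregorio [4] obtained polynomial time for binary polynomial optimization with a cardinality constraint, on hypergraphs that are $\beta$-acyclic or have logarithmic incidence treewidth.

Two general techniques give better running times than [1]. We have not seen the resulting bounds stated for this problem, but the adaptations are routine and we take them as the benchmark.

The first technique merges tables from the leaves upward by max-plus convolution. Truncating each table to the number of groups in its subtree, as is done for tree sparsity [5], gives $MGK^2$. The recent truly subquadratic convolution algorithm of Alman and Vassilevska Williams [6] lowers the exponents by a small constant $\delta>0$.

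The second technique passes a table into a subtree and extends it there. Johnson and Niemi [7] used it for precedence constraints. Kumabe, Maehara and Sin'ya [8] extended it to tree automata through a heavy-light recursion, which takes $O(n^{\log_2 3}W)$ time for independent sets in an $n$-node tree under a capacity $W$. Combined with fast convolution by concave sequences [9], [10], their recursion gives $M^{\log_2 3}GK$ for our problem.

| Method | Running time | $M,G,K=\Theta(n)$ |
|---|---|---|
| Baldassarre et al. [1] | $M^2GK^2$ | $n^5$ |
| Bottom-up merging | $MGK^2$ | $n^4$ |
| Bottom-up merging with [6] | $MG^{1-\delta}K^{2-\delta}$ | $n^{4-2\delta}$ |
| Heavy-light recursion [8] with [9] | $M^{1.585}GK$ | $n^{3.585}$ |
| **Theorem 1** | $MGK^{1+o(1)}$ | $n^{3+o(1)}$ |

*Table I. Exact projection for acyclic group structures, with $G\le K$. Logarithmic factors and the time to read the input are omitted.*

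**Contributions.** We solve the acyclic problem in time $O(N+MGK^{1+o(1)})$ and space $O(N+MGK)$. This saves a factor $MK^{1-o(1)}$ over the bound of [1]. For groups of bounded average size, a second algorithm takes $MGK$ time up to two logarithmic factors. We then extend the first algorithm to all group structures of bounded treewidth, which is the class treated in [3], and to more general budgets.

Several ingredients are borrowed. The extension of a table inside a subtree, with repeated calls only on the smaller child, comes from [8]. Restricting transitions to those suggested by lexicographically optimal sub-solutions is the principle of witness propagation [11] and of Jin's hint sets [12]. The separate treatment of entries with many partners comes from triangle finding and join algorithms [13], [14]. The new ingredient is a recursion in which every repeated call receives much shorter lists than its caller. The depth of repetition is then governed by the list lengths instead of the tree.

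**Paper structure.** Section II fixes the notation. Section III states the problem and the main results, and Section IV gives the generalizations. Section V concludes. The dynamic programs and all proofs are in the appendices.

## II. Basic Definitions

Let $\mathcal N=\{1,\dots,N\}$. We call its members *elements* and give element $i$ the weight $x_i^2$. Running times refer to a unit-cost random access machine. Once computed, weights are only added and compared. Inside asymptotic bounds, $\log z$ means $\log_2\max\{z,2\}$.

**Definition 1.** A **group structure** is a collection $\mathfrak G=\{\mathcal G_1,\dots,\mathcal G_M\}$ of nonempty subsets of $\mathcal N$ with union $\mathcal N$. Its size is $L=\sum_j|\mathcal G_j|$. Its **intersection graph** has the groups as vertices and joins two groups when they share an element. The structure is **acyclic** if this graph is a forest.

In an acyclic structure no element lies in three groups, so $M\le L\le 2N$.

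**Definition 2.** A **cell** is a maximal set of elements that belong to exactly the same groups. The **cell graph** $H$ is the bipartite graph that joins each cell to the groups containing it.

For example, the groups $\{1,2,3,4\}$, $\{3,4,5\}$ and $\{5,6,7\}$ have the cells $\{1,2\}$, $\{3,4\}$, $\{5\}$ and $\{6,7\}$. Their cell graph is a path.

**Definition 3.** A **tree decomposition** of a graph is a tree whose nodes carry vertex sets, called *bags*. The ends of each edge must lie together in some bag, and the bags containing any given vertex must form a nonempty subtree. The *width* is the largest bag size minus one. The **treewidth** of $\mathfrak G$ is the least width of a tree decomposition of $H$.

Keeping one element per cell shows that $H$ is a subgraph of the element-group incidence graph. Hence this parameter is at most the incidence treewidth used in [3]. If $\mathfrak G$ is acyclic, then $H$ arises from the intersection graph by subdividing every edge and adding pendant vertices. Acyclic structures therefore have treewidth $1$.

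## III. Complexity of Interpretations

On a fixed support, the best approximation copies the entries of $\mathbf x$. The projection thus reduces to a discrete problem.

**Problem 1 (Model selection).** Given $\mathbf x$, $\mathfrak G$ and budgets $1\le G\le M$ and $1\le K\le N$, compute
$$
f(g,k)=\max\Big\{\sum_{i\in\mathcal I}x_i^2:\ \mathcal I\subseteq\bigcup_{\mathcal G\in\mathcal S}\mathcal G,\ \mathcal S\subseteq\mathfrak G,\ |\mathcal S|\le g,\ |\mathcal I|\le k\Big\}
$$
for all $0\le g\le G$ and $0\le k\le K$, together with a pair $(\mathcal S,\mathcal I)$ attaining $f(G,K)$.

The values $f(g,k)$ form the Pareto frontier. Covering $k$ elements never requires more than $k$ groups, so $f(g,k)=f(\min\{g,k\},k)$. We therefore assume $G\le K$.

Our main result is the following. It is proved in Appendices A and B.

**Theorem 1.** *For acyclic group structures, a deterministic algorithm solves Problem 1 in time*
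$$
O(N)+MGK\cdot 2^{O(\sqrt{\log K\,\log\log K})}
$$
*and space $O(N+MGK)$. In particular, the time is $O(N+MGK^{1+\varepsilon})$ for every fixed $\varepsilon>0$. Afterwards, an optimal selection for any $g\le G$ and $k\le K$ can be reported in time $O(M+k)$.*

When the groups are small on average, the overhead can be made polylogarithmic. The proof is in Appendix C.

**Theorem 2.** *For acyclic group structures, a deterministic algorithm solves Problem 1 in time $O(N+GK\sqrt{MN}\log^2N)$. If $N=O(M)$, this is $O(MGK\log^2M)$.*

**Remark 1.** Both theorems concern the problem with two budgets. If the element budget is dropped and every group costs one unit, bottom-up merging already takes $O(N+MG)$ time. We claim no improvement for that special case.

## IV. Generalizations

The algorithm behind Theorem 1 needs only that the parts of an instance interact through few states and that the budgets are additive. This gives three extensions, all proved in Appendix B.

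### A. Group structures with cycles

**Theorem 3.** *For group structures of treewidth $t$, a deterministic algorithm solves Problem 1 in time*
$$
O(L)+MGK\cdot 2^{O\left(t+\sqrt{(t+\log\log K)\log K}\right)}.
$$
*No tree decomposition needs to be supplied.*

The time thus remains $O(L+MGK^{1+o(1)})$ whenever $t=o(\log K)$.

### B. Group costs and additional budgets

Suppose there are $d$ positive integer budgets $K_1,\dots,K_d$. Each group has a cost vector in $\mathbb Z_{\ge0}^d$, and each element has a type in $\{0,\dots,d\}$. A selected element of type $i\ge1$ uses one unit of budget $i$, while elements of type $0$ are free. We seek groups, and covered elements of maximum total weight, whose combined cost respects every budget. This includes the integer group costs of [1, Remark 2], as well as separate sparsity levels for different parts of the signal.

**Theorem 4.** *Fix $d$ and the treewidth $t$, and let $C=\prod_{i=1}^d(K_i+1)$. The problem above can be solved deterministically in time $O(L)+MC\cdot2^{O(\sqrt{\log C\log\log C})}$.*

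### C. Knapsack with conflicts

In this problem [15], the vertices of a graph have real profits and nonnegative integer sizes. The goal is a most profitable independent set of total size at most $W$. On trees, bottom-up merging with ordinary convolution takes $O(nW^2)$ time, and the algorithm of [8] takes $O(n^{\log_23}W)$.

**Theorem 5.** *On $n$-vertex conflict graphs of any fixed treewidth, the knapsack problem can be solved deterministically in time $nW\cdot2^{O(\sqrt{\log W\log\log W})}$.*

## V. Conclusions

Exact model selection on acyclic and bounded-treewidth group structures costs almost the same as updating one budget table once per group. The saving comes from using the optimizers of smaller problems, and not only their values, to decide which combinations to examine.

Some questions remain open. We do not know whether the factor $K^{o(1)}$ can be made polylogarithmic for groups of arbitrary size. We prove no lower bound, so a running time polynomially below $MGK$ is not excluded. Finally, our results are asymptotic, and the practical speed of the algorithms has not been tested.

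## Appendix A. Dynamic Programming with Shrinking Candidate Lists

We solve an abstract problem on a binary tree. Appendix B reduces model selection to it.

### A. Problem description

Fix $d$ and a box $\mathcal K=\prod_{i=1}^d\{0,\dots,K_i\}$ with all $K_i\ge1$. Let $C=|\mathcal K|$, and let $\mathbf e_i$ be the $i$-th unit vector.

**Definition 4.** A **tree program** is a rooted tree with $m$ leaves, in which every internal node has two children, together with the following data.

- Each node has a set of at most $S$ *states*.
- Each internal node $v$ has a tabulated map $\delta_v$ from pairs of states of its children to its own states.
- Each leaf has an ordered list of *options*. An option has a cost in $\mathbb Z_{\ge0}^d$, a real weight and a state.

Every leaf must be of one of two kinds. A *small* leaf has at most four options. A *concave* leaf has options $0,\dots,n$, with $n\le K_i$ for some $i$. Its option $k$ has cost $k\mathbf e_i$ and weight $\varphi(k)$, where $\varphi$ is concave, and its options $1,\dots,n$ have the same state.

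A *configuration* on a set of leaves chooses one option at each of them. Its cost $c(\cdot)$ and weight $w(\cdot)$ are the sums over the chosen options. We write $yz$ for the union of configurations $y$ and $z$ on disjoint sets of leaves.

Let $X_v$ be the set of configurations on the leaves below $v$. If $v$ has left child $\ell$ and right child $r$, then each $\xi\in X_v$ is $yz$ with $y\in X_\ell$ and $z\in X_r$. Its state is $s(\xi)=\delta_v(s(y),s(z))$.

To *solve* the program is to find, for each root state and each cost in $\mathcal K$, a configuration of maximum weight with that state and cost, if one exists. We put
$$
D=SC,\qquad \lambda=\lceil\log_2C\rceil,\qquad \Lambda=3S\lambda .
$$

**Theorem 6.** *For every integer $q\ge1$, a tree program can be solved deterministically in time $O(mD^{1+1/q}\Lambda^{q+1})$ and space $O(m(D+S^2))$. The implied constants depend only on $d$. For a suitable $q$, the time is*
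$$
O\Big(mD\Lambda^2\exp\big(2\sqrt{\ln D\,\ln\Lambda}\big)\Big).\tag{1}
$$

For the rest of this appendix, fix $q$ and let $B=\lceil D^{1/q}\rceil$.

### B. The idea of the algorithm

Suppose that a table $A$ has to be combined with the subtree at $v$. The recursion of [8] combines $A$ with the left child, and then combines the result with the right child once for each state. These repeated calls can be nested $\log_2m$ deep, which produces a polynomial overhead.

We make one more call, which combines $A$ directly with the right child. For each $a\in A$, it yields a list containing every right half that can occur with $a$ in an optimal solution. These lists have total length at most $D$. Hence few entries have a long list, and those can be handled by exhaustive search. The other entries enter the repeated calls with a list bound that is $B$ times smaller. Repeated calls are therefore nested fewer than $q$ deep.

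### C. Optimal substructure

Let $m_v$ be the number of leaves below $v$. Swap children where necessary so that $m_r\le m_\ell$ at every internal node, and then order the leaves from left to right.

For distinct configurations $y,y'$ on the same leaves, we say that $y$ *beats* $y'$ if $w(y)>w(y')$, or if the weights are equal and $y$ is lexicographically smaller. This is a strict total order, and "best" always refers to it. For any configuration $z$ on a disjoint set of leaves,
$$
y\text{ beats }y'\ \Longrightarrow\ yz\text{ beats }y'z.\tag{2}
$$
Indeed, adding $z$ changes neither the weight difference nor the first leaf at which the configurations differ.

**Definition 5.** The *key* of a configuration $\xi\in X_v$ with $c(\xi)\in\mathcal K$ is $(s(\xi),c(\xi))$. The **table** $T_v$ consists of the best configuration for each key that occurs.

Thus $|T_v|\le D$, and it suffices to compute the table of the root.

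**Definition 6.** A **base** for $v$ is a set $A$ of configurations with pairwise distinct costs in $\mathcal K$, all defined on one set of leaves lying to the left of the leaves of $v$. A *pair* is an element $(a,\xi)\in A\times X_v$ with $c(a\xi)\in\mathcal K$. Its *key* is $(s(\xi),c(a\xi))$. It is a **winner** for $(A,v)$ if $a\xi$ beats $a'\xi'$ for every other pair $(a',\xi')$ with the same key.

A base has at most $C$ members, and there are at most $D$ keys.

**Lemma 1.** *Let $(a,\xi)$ be a winner for $(A,v)$. Then:*

1. *$\xi\in T_v$.*

*If $v$ has children $\ell,r$ and $\xi=yz$, then also:*

2. *$(a,y)$ is a winner for $(A,\ell)$, and $(a,z)$ is a winner for $(A,r)$.*
3. *Let $A'$ be a base for $r$ that contains $ay$, and whose members all have the form $a'y'$ with $a'\in A$, $y'\in X_\ell$ and $s(y')=s(y)$. Then $(ay,z)$ is a winner for $(A',r)$.*

*Proof.* Costs are nonnegative, so every restriction of $a\xi$ has its cost in $\mathcal K$. If one of the assertions fails, the object in question is beaten by a competitor with the same key. We turn this competitor into a pair for $(A,v)$:

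- a competitor $\xi'$ of $\xi$ gives $(a,\xi')$;
- a competitor $(a',y')$ of $(a,y)$ gives $(a',y'z)$;
- a competitor $(a',z')$ of $(a,z)$ gives $(a',yz')$;
- a competitor $(a'y',z')$ of $(ay,z)$ gives $(a',y'z')$.

In each case the total cost is unchanged. The state at $v$ is also unchanged: this is immediate in the first case, and in the others both children keep their states. By (2), the new pair beats $(a,\xi)$, a contradiction. ∎

Let $T_\ell^\sigma$ be the set of entries of $T_\ell$ with state $\sigma$. It is a base for $r$. The entries of $T_v$ are the winners for the base that consists of the empty configuration. Applying Lemma 1 to that base gives
$$
yz\in T_v\ \Longrightarrow\ y\in T_\ell,\quad z\in T_r,\quad (y,z)\text{ is a winner for }(T_\ell^{s(y)},r).\tag{3}
$$

### D. Data format

Each table is an array indexed by keys. An entry stores its key, its weight and its lexicographic rank within the table. At an internal node it also stores pointers to its two halves, which are table entries by (3). A member of a base stores its cost, its weight and its lexicographic rank within the base. This format supports three operations.

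- Two pairs in $A\times T_v$ are compared in constant time: first by weight, then by the rank in $A$, then by the rank in $T_v$.
- The lexicographic ranks of at most $D$ such pairs are computed in $O(D)$ time by radix sorting the pairs of ranks. This provides the ranks for every new table and base.
- For $y\in T_\ell$ and $z\in T_r$, we test in constant time whether $yz\in T_v$, by looking up the key of $yz$ and comparing pointers.

To *offer* $(a,\xi)\in A\times T_v$ means the following. We discard it if its cost is outside $\mathcal K$. Otherwise we store it under its key in an output array, unless a better pair is already stored there.

### E. Value update rule

We first deal with leaves, using the standard monotonicity of concave convolution [9], [10]. We include the proof because ties matter here.

**Lemma 2.** *If $v$ is a leaf, all winners for $(A,v)$ can be found in time $O(D+C\lambda)$.*

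*Proof.* For a small leaf, examine all of the at most $4C$ combinations. For a concave leaf, handle option $0$ in one pass over $A$. The other options share a state, so it suffices to find the best pair that uses one of them for each total cost.

Fix a line of $\mathcal K$ parallel to $\mathbf e_i$ and number its points $0,\dots,K_i$. Let $a_p$ be the member of $A$ whose cost is point $p$, if there is one. Call $p$ *admissible* for a target point $h$ if $a_p$ exists and $1\le h-p\le n$. The targets that have an admissible point can be listed in linear time. For each of them, let $p(h)$ be the admissible point that gives the best pair.

We claim that $p(h)$ is nondecreasing. Suppose that $h<h'$ and $p=p(h)>p'=p(h')$. Both $h-p'$ and $h'-p$ lie between $h-p$ and $h'-p'$. Hence both points are admissible for both targets, and
$$
w(a_p)+\varphi(h-p)\ge w(a_{p'})+\varphi(h-p'),\qquad
w(a_{p'})+\varphi(h'-p')\ge w(a_p)+\varphi(h'-p).
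$$
Concavity gives $\varphi(h-p')+\varphi(h'-p)\ge\varphi(h-p)+\varphi(h'-p')$, so both inequalities are equalities. The tie-breaking rule then makes each of $a_p$ and $a_{p'}$ lexicographically smaller than the other, which is impossible.

Now compute $p(h)$ for the middle target by a scan, split the range of points at $p(h)$, and recurse on both sides. This takes $O((K_i+1)\lambda)$ time per line, and $O(C\lambda)$ time in total. ∎

The main procedure is $\mathrm{Extend}(A,v,F,j)$. It is called only when the tables of all nodes in the subtree of $v$ are known.

*Input.* A base $A$ for $v$, a *level* $j\in\{1,\dots,q\}$, and for each $a\in A$ a pointer to a list $F(a)$ of entries of $T_v$. Lists may contain repetitions, and several members may point to the same list. We require:

- **(I1)** $|F(a)|\le B^j$ for every $a\in A$.
- **(I2)** At most $C$ lists are stored, and their total length is at most $D$. A shared list counts once.

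*Output.* A set of pairs in $A\times T_v$ with pairwise distinct keys, such that:

- **(O)** Every winner $(a,\xi)$ for $(A,v)$ with $\xi\in F(a)$ is in the set.

The output may also contain pairs that are not winners.

*Base cases.* If $j=1$, offer $(a,\xi)$ for all $a\in A$ and $\xi\in F(a)$, and return the stored pairs. If $j\ge2$ and $v$ is a leaf, return all winners, using Lemma 2.

*Update.* Otherwise $j\ge2$ and $v$ has children $\ell,r$. Perform the following three steps and return the stored pairs.

1. *Probe both children.* Copy the stored lists twice, replacing every entry by its left half in one copy and by its right half in the other. Call the copies $F_\ell$ and $F_r$. Compute
$$
P_\ell=\mathrm{Extend}(A,\ell,F_\ell,j),\qquad P_r=\mathrm{Extend}(A,r,F_r,j).
$$
For $a\in A$, let $R(a)=\{z:(a,z)\in P_r\}$. Call $a$ *heavy* if $|R(a)|>B^{j-1}$, and *light* otherwise.

2. *Heavy members.* For every heavy $a$ and every $\xi\in F(a)$, offer $(a,\xi)$.

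3. *Light members.* For each state $\sigma$ of $\ell$, form
$$
A_\sigma=\{ay:\ (a,y)\in P_\ell,\ a\text{ light},\ s(y)=\sigma\},\qquad F'(ay)=R(a).
$$
Here all members $ay$ with the same $a$ share the list $R(a)$, and each keeps pointers to $a$ and $y$. Call $\mathrm{Extend}(A_\sigma,r,F',j-1)$. For each returned pair $(ay,z)$ with $yz\in T_v$, offer $(a,yz)$.

*Computing the tables.* The tables of the leaves are read off their options. Internal nodes are processed from the bottom up. At a node $v$ with children $\ell,r$ there are two cases.

- If $m_r\ge C$, examine $yz$ for all $y\in T_\ell$ and $z\in T_r$.
- If $m_r<C$, call $\mathrm{Extend}(T_\ell^\sigma,r,F,q)$ for each state $\sigma$ of $\ell$, where all members share the single list $T_r$. Examine $yz$ for every returned pair $(y,z)$.

In both cases, keep the best examined configuration for each key of $v$.

### F. Proof of correctness

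**Lemma 3.** *If the input of a call satisfies (I1) and (I2), then so do the inputs of its recursive calls, and its output satisfies (O).*

*Proof.* We use induction on the height of $v$. The base cases are immediate, since a winner that is offered is never displaced.

Consider the update. Step 1 preserves the number and the lengths of the lists. In step 3, the members of $A_\sigma$ have distinct costs because the pairs in $P_\ell$ have distinct keys. Their leaves lie to the left of those of $r$, so $A_\sigma$ is a base for $r$. Condition (I1) holds at level $j-1$ because only light members are used. Condition (I2) holds because $|A|\le C$ and
$$
\sum_{a\in A}|R(a)|=|P_r|\le D.\tag{4}
$$

Now let $(a,yz)$ be a winner for $(A,v)$ with $yz\in F(a)$. We must show that it is offered. If $a$ is heavy, this happens in step 2.

Suppose that $a$ is light. We have $y\in F_\ell(a)$ and $z\in F_r(a)$. By part 2 of Lemma 1 and induction, $(a,y)\in P_\ell$ and $(a,z)\in P_r$. For $\sigma=s(y)$, it follows that $ay\in A_\sigma$ and $z\in R(a)=F'(ay)$. By part 3 of Lemma 1, $(ay,z)$ is a winner for $(A_\sigma,r)$. By induction it is returned by the call in step 3. Since $yz\in T_v$, the pair $(a,yz)$ is offered. ∎

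The calls that start at level $q$ satisfy (I1) and (I2), because $|T_r|\le D\le B^q$. By (3) and Lemma 3, every entry of $T_v$ is examined, whether $m_r\ge C$ or $m_r<C$. Everything examined belongs to $X_v$. Keeping the best configuration for each key therefore yields exactly $T_v$.

### G. Running time

**Lemma 4.** *Excluding its recursive calls, a call of $\mathrm{Extend}$ takes $O(D(B+S+\lambda))$ time.*

*Proof.* A call at level $1$ makes at most $CB$ offers, and leaves are covered by Lemma 2. Step 1 takes $O(D)$ time by (I2) and (4). By (4), at most $D/B^{j-1}$ members are heavy. By (I1), step 2 therefore makes at most
$$
\frac{D}{B^{j-1}}\cdot B^j=DB
$$
offers. Step 3 takes $O(D)$ time for each of at most $S$ states. ∎

It remains to count the calls. Write $r(u)$ for the right child of an internal node $u$.

**Lemma 5.** *For every node $v$, we have $\sum_u m_{r(u)}\le\lambda m_v$, where $u$ ranges over the internal nodes in the subtree of $v$ with $m_{r(u)}<C$.*

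*Proof.* Fix a leaf below $v$. Let $u_1,\dots,u_k$ be the nodes in the sum whose right subtree contains it, listed upward. The right child is the smaller one, so $m_{r(u_{i+1})}\ge m_{u_i}\ge2m_{r(u_i)}$. If $k\ge1$, then $2^{k-1}\le m_{r(u_k)}<C$. Each leaf is thus counted at most $\lambda$ times. ∎

**Lemma 6.** *If $m_v<C$, a call at node $v$ and level $j$ generates at most $m_v\Lambda^{j-1}$ calls, including itself.*

*Proof.* We use induction on $j$. The case $j=1$ is clear. For $j\ge2$, there is exactly one call at level $j$ for each of the $2m_v-1$ nodes in the subtree of $v$. The call at an internal node $u$ also starts at most $S$ calls at node $r(u)$ and level $j-1$. By induction and Lemma 5, the total is at most
$$
2m_v+S\Lambda^{j-2}\sum_um_{r(u)}\le m_v\big(2+S\lambda\Lambda^{j-2}\big)\le m_v\Lambda^{j-1}.\qquad\blacksquare
$$

Apply Lemma 6 to the calls that start at level $q$, and then Lemma 5 to the root. The entire algorithm makes at most $S\lambda m\Lambda^{q-1}\le m\Lambda^q$ calls. By Lemma 4 and $B\le2D^{1/q}$, they take $O(mD^{1+1/q}\Lambda^{q+1})$ time.

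Next consider the nodes with $m_r\ge C$. The nodes that have at least $C$ leaves below them form a subtree. Its lowest nodes have disjoint sets of leaves, so there are at most $m/C$ of them. The nodes with $m_r\ge C$ are the branching nodes of this subtree, so there are at most $m/C$ of these as well. Each takes $O(D^2)$ time, for a total of $O(mSD)$. All remaining work takes $O(SD)$ time per node.

This proves the first time bound of Theorem 6. For $q=\lceil\sqrt{\ln D/\ln\Lambda}\rceil$, both $D^{1/q}$ and $\Lambda^{q-1}$ are at most $\exp(\sqrt{\ln D\ln\Lambda})$, which gives (1).

### H. Space complexity and backtracking

The tables and the maps $\delta_v$ occupy $O(m(D+S^2))$ words. If the states in step 3 are handled one at a time, an active call holds $O(D)$ words. Every recursive call moves to a child, so at most $m$ calls are active at once. Any entry of the root table can be expanded into its leaf options in $O(m)$ time by following pointers. This completes the proof of Theorem 6. ∎

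## Appendix B. From Group Structures to Tree Programs

### A. Preprocessing

Partition refinement finds the cells and the cell graph $H$ in $O(L)$ time. We use the following standard count.

**Lemma 7.** *If $\mathfrak G$ has treewidth $t$, it has at most $(t+2^t)M$ cells, and $H$ has $2^{O(t)}M$ vertices and edges.*

*Proof.* The graph $H$ has a chordal supergraph with a vertex ordering in which the later neighbors of each vertex form a clique of size at most $t$. At most $tM$ cells are later neighbors of a group. Every other cell precedes all the groups containing it, so these groups form a nonempty clique. This clique determines the cell. A clique of groups is in turn determined by its first vertex and a subset of the later neighbors of that vertex, so there are at most $2^tM$ of them. The ordering also shows that $H$ has at most $t$ times as many edges as vertices. ∎

For each cell $U$, we find its $\min\{|U|,K\}$ heaviest elements by linear-time selection and sort them. Let $\varphi_U(k)$ be the total weight of the first $k$. This sequence is concave. Over all cells, this step takes $O(N)+2^{O(t)}MK\log K$ time.

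### B. The leaves

We create one leaf for each vertex and each edge of $H$. A vertex leaf *touches* its vertex, and an edge leaf touches both ends of its edge. Each option assigns a bit to every vertex that its leaf touches.

- A *group leaf* has two options of weight zero. One assigns bit $0$ at cost $(0,0)$, and the other assigns bit $1$ at cost $(1,0)$.
- The *cell leaf* of $U$ has options $k=0,\dots,\min\{|U|,K\}$, with cost $(0,k)$ and weight $\varphi_U(k)$. The bit is $1$ exactly when $k\ge1$.
- An *edge leaf* has four options, one for each pair of bits, all of zero cost and weight. It *serves* its cell if it assigns bit $1$ to its group.

### C. The tree

Given a binary tree on these leaves, call a vertex of $H$ *closed* at a node $v$ if all leaves touching it lie below $v$. Call it *open* at $v$ if some but not all of them do.

**Lemma 8.** *From a tree decomposition of $H$ with bags of size at most $\kappa$, where $\kappa\ge2$, one can build a binary tree in which every node has at most $\kappa$ open vertices. The time is $\kappa^{O(1)}$ times the size of the decomposition.*

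*Proof.* Root the decomposition, and attach each leaf as a new child of a node whose bag contains the vertices it touches. For a vertex, use the highest node containing it. For an edge, use the lower of the two nodes chosen for its ends. Delete nodes that have no attached leaf below them, and suppress nodes with one child. Replace each node with more than two children by a binary tree on those children.

A leaf has at most two open vertices. Every other node $v$ arises from a node $\tau$ of the decomposition. The leaves below $v$ consist of some leaves attached to $\tau$, together with all leaves below some of the original children of $\tau$. Consider a vertex outside the bag of $\tau$. The bags containing it lie in a single component of the decomposition tree with $\tau$ removed. Hence either all or none of the leaves touching it lie below $v$. Every vertex open at $v$ therefore belongs to the bag of $\tau$. ∎

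### D. The states

A configuration in $X_v$ is *invalid* if two of its leaves assign different bits to the same vertex, or if some cell closed at $v$ has bit $1$ and is not served. All invalid configurations have the state $\bot$. The state of a valid configuration records the bits of the open vertices and which open cells are served. Thus $S\le4^\kappa+1$.

**Lemma 9.** *These definitions give a tree program. For $g\le G$ and $k\le K$, the value $f(g,k)$ is the largest weight of a valid root configuration whose cost is at most $(g,k)$ in both coordinates.*

*Proof.* Group and edge leaves are small. Cell leaves are concave, since their state depends only on their bit.

We check that $s(yz)$ is determined by $s(y)$ and $s(z)$. If one half is invalid, so is $yz$: a conflict between bits persists, and a cell closed in one child cannot be served in the other.

Suppose that both halves are valid. A vertex touched in both children is open in both, so the two states reveal any conflict. A cell closed in a child needs no further check. Every other vertex touched below $v$ and closed in neither child is open in each child that touches it. The two states therefore reveal its bit and, for a cell, whether it is served. These vertices include all those that are open at $v$ and all those that become closed at $v$. Hence $\delta_v$ is well defined. It can be tabulated in $2^{O(\kappa)}$ time, if we keep for each open vertex the number of leaves below $v$ that touch it.

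At the root every vertex is closed. A valid root configuration thus amounts to a set $\mathcal S$ of groups and a number $k_U\le\min\{|U|,K\}$ for each cell, where $k_U>0$ only if $U$ lies in a group of $\mathcal S$. Conversely, each such choice defines a valid configuration. Its cost is $(|\mathcal S|,\sum_Uk_U)$ and its weight is $\sum_U\varphi_U(k_U)$. Elements of one cell are covered by the same groups, so an optimal selection may take the heaviest elements of each cell. The formula for $f(g,k)$ follows. ∎

### E. Proofs of the theorems

*Proof of Theorem 1.* The cell graph is a forest with $O(M)$ vertices, and a decomposition with $\kappa=2$ is found in linear time. The tree program has $m=O(M)$, $S=O(1)$ and $C=(G+1)(K+1)$. Since $1\le G\le K$, we have $C\le4GK$, $\ln D=O(\log K)$ and $\Lambda=O(\log K)$. Bound (1) gives the stated time, which also absorbs the preprocessing. Theorem 6 gives the space bound.

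By Lemma 9, prefix maxima over the valid entries of the root table yield all values $f(g,k)$ in $O(GK)$ time, each with a pointer to an optimal entry. Backtracking and listing the chosen elements take $O(M+k)$ time. ∎

*Proof of Theorem 3.* Given an $n$-vertex graph and an integer $k$, Korhonen's deterministic algorithm [16] takes $2^{O(k)}n$ time. It either returns a tree decomposition of width at most $2k+1$ or reports that the treewidth exceeds $k$. Running it on $H$ for $k=1,2,\dots$ gives $\kappa\le2t+2$ in $2^{O(t)}M$ time.

The tree program then has $m=2^{O(t)}M$ and $S=2^{O(t)}$. Hence $\ln D=O(t+\log K)$ and $\ln\Lambda=O(t+\log\log K)$. Both $\ln\Lambda$ and $\sqrt{\ln D\ln\Lambda}$ are $O\big(t+\sqrt{(t+\log\log K)\log K}\big)$, so the claim follows from (1). ∎

*Proof of Theorem 4.* Decompose $H$ as in the previous proof. Split every cell into at most $d+1$ parts according to type, and replace the cell by its parts in $H$ and in every bag. The bags still have bounded size, and the graph has size $O(M)$.

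Give the selecting option of each group leaf the cost vector of that group. A part of type $i\ge1$ becomes a concave leaf in direction $\mathbf e_i$. A part of type $0$ becomes a small leaf with two options of cost zero: no element with bit $0$, or all elements with bit $1$. The proof of Lemma 9 applies as before. Bound (1), with $m=O(M)$ and $S=O(1)$, gives the result. ∎

*Proof of Theorem 5.* Apply [16] and Lemma 8 to the conflict graph, with one leaf for each vertex and each edge. A vertex leaf either assigns bit $0$ with zero cost and weight, or assigns bit $1$ with the size and profit of the vertex. An edge leaf has the three options other than $(1,1)$, all of zero cost and weight.

A configuration is invalid if two leaves disagree on a bit. Otherwise its state consists of the bits of the open vertices. As in Lemma 9, the states of the children determine the state of the parent. The valid root configurations correspond exactly to the independent sets. Apply (1) with $m=O(n)$, $S=O(1)$ and $C=W+1$. ∎

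## Appendix C. Dynamic Programming for Small Groups

Here we prove Theorem 2. We balance the tree and replace the repeated calls by a single counting argument, the one used for triangle joins in [14].

### A. A balanced tree program

Bodlaender and Hagerup [17] showed the following for every fixed $k$. A tree decomposition of width $k$ with $n$ nodes can be converted in $O(n)$ time into a rooted binary one of width at most $3k+2$ and depth $O(\log n)$.

Apply this to the forest $H$, and then use Lemmas 8 and 9. Each bag receives $O(1)$ leaves. The resulting program has $m=O(M)$, $S=O(1)$ and height $\eta=O(\log M)$.

### B. Value update rule

We compute all winners for $(A,v)$ recursively, without candidate lists. At a leaf we use Lemma 2. At an internal node we first compute the sets $P_\ell$ and $P_r$ of winners for $(A,\ell)$ and $(A,r)$. Let $\alpha_a$ and $\beta_a$ be the numbers of pairs with first component $a$ in these two sets. For each $a\in A$ we take the cheaper of two actions.

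- If $\alpha_a\beta_a\le|T_v|$, offer $(a,yz)$ for all $(a,y)\in P_\ell$ and $(a,z)\in P_r$ with $yz\in T_v$.
- Otherwise, offer $(a,\xi)$ for all $\xi\in T_v$.

By parts 1 and 2 of Lemma 1, every winner is offered. The stored pairs are therefore exactly the winners. By (3), we obtain the tables from the bottom up by running this procedure on $(T_\ell^\sigma,r)$, for every internal node and every state $\sigma$ of its left child.

### C. Running time

At an internal node $v$, the number of combinations examined is
$$
\sum_{a\in A}\min\{\alpha_a\beta_a,|T_v|\}
\le\sqrt{|T_v|}\sum_{a\in A}\sqrt{\alpha_a\beta_a}
\le\sqrt{|T_v|}\,\frac{|P_\ell|+|P_r|}{2}
\le D\sqrt{|T_v|}.
$$
The other work at $v$ takes $O(D)$ time.

Let $N_v$ be the total size of the cells whose cell leaves lie below $v$. A configuration in $X_v$ has cost at most $(m_v,N_v)$, so $|T_v|\le S(m_v+1)(N_v+1)$. Nodes at the same depth have disjoint sets of leaves. By the Cauchy–Schwarz inequality and $M\le2N$, the sum of $\sqrt{|T_v|}$ over one depth is at most
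$$
\sqrt{S\cdot2m\cdot(N+m)}=O(\sqrt{MN}).
$$

Each node is visited by at most $S\eta$ runs, one for each proper ancestor and state. Including the leaves, the total time after preprocessing is
$$
O\big(\eta\,(\eta\,C\sqrt{MN}+MC\lambda)\big)=O(GK\sqrt{MN}\log^2N).
$$
The preprocessing adds $O(N+MK\log K)$, and the frontier and an optimal selection are recovered as in Theorem 1. This proves Theorem 2. ∎
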